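\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\db}{\bar\partial}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Finite-time stabilization of a chain of $N$ hyperbolic PDEs by local output feedback, with inputs in arbitrary position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

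\begin{abstract}
We study a chain of $N$ coupled $2\times2$ linear hyperbolic systems with any number of inputs at arbitrary nodes. Each controller measures one scalar signal, the wave that reaches its own actuator, and the controllers do not communicate. Assuming that the transmission coefficients and the two end reflection coefficients are nonzero, we prove that time-invariant finite-memory laws of this kind can bring the state to zero in finite time if and only if the chain is null controllable. No dissipativity is required. In general, the kernels of the laws are compactly supported distributions acting boundedly on $L^2$. In the three two-input configurations of the main theorem of Braun, Auriol and Brivadis, with all boundary coefficients nonzero, the criterion is that three entire functions have no common zero, and the kernels consist of finitely many pointwise delays and $L^2$ functions. Their spectral assumption, used to obtain exponential decay by centralized state feedback, therefore yields finite-time convergence by local output feedback. The proof solves a multilinear B\'ezout equation. It also gives a necessary and sufficient condition for general networks whose control stations are linked in both directions through the boundary couplings.
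\end{abstract}

\section{Introduction}

Canals, roads and transmission lines are commonly modeled by hyperbolic Partial Differential Equations (PDEs) joined at their boundaries~\cite{BC}. Their actuators often sit at interior junctions, far from one another. A controller placed at such a junction can measure the incoming wave, but it rarely has access to the distributed state or to the signals of the other controllers.

For a single $2\times2$ system actuated at one end, backstepping gives finite-time stabilization from a collocated measurement~\cite{VKC}; see~\cite{HO} for a survey of the control of one-dimensional hyperbolic systems. Interior actuation is harder, since uncontrollable modes may appear. Braun, Auriol and Brivadis~\cite[Theorem~5]{BAB} stabilize a chain of three subsystems exponentially, with two interior inputs. They assume that the boundary couplings are dissipative and nonzero, and that three entire functions have no common zero in $\C$. Using a corona problem~\cite{BABcor}, they have since treated general networks, under dissipativity and a Fattorini--Hautus test on a half-plane~\cite[Theorem~3.1]{BABnet}. These laws are centralized state feedbacks, and the decay is exponential. Frequency criteria for open-loop controllability are studied in~\cite{CFMS,FC}.

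In finite dimension, the obstructions to decentralized control are the fixed modes of Wang and Davison~\cite{WD}, and controllers can be designed by closing the loops one at a time~\cite{CM}. For collocated flexible structures and for symmetric systems, decentralization creates no new fixed mode~\cite{WDH,YWS}. Fixed modes also govern the exponential stabilization of delay systems~\cite{MAD,EI}. Finite-time convergence asks for more: the whole spectrum must be removed, including infinite sequences of modes whose real parts may tend to $-\infty$.

In this paper, we show that local measurements suffice for this purpose. Our main result is Theorem~\ref{thm:main}. For any $N$ and any set of inputs, if the transmission and end reflection coefficients are nonzero, then null controllability is equivalent to finite-time stabilizability by local output feedback. Theorem~\ref{thm:three} returns to the configurations of~\cite[Theorem~5]{BAB}. It removes the dissipativity assumption, replaces the full state by one scalar measurement per input, and replaces exponential decay by extinction in finite time. Theorem~\ref{thm:net} covers general networks under a connectivity assumption. Unlike~\cite{BABnet}, we need a spectral condition on the whole plane, but this condition is necessary for our conclusion.

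The necessity proofs follow the usual Hautus argument. The new part is the construction of the controllers. We close the loops successively, as in~\cite{CM}, in a ring of entire functions where we use H\"ormander's $\db$ method~\cite{Hor}. To close one loop, we solve a problem modulo the minors of a matrix and lift the solution by a property of stable rank two. This algebraic scheme appears in~\cite{CPV}, and the stable rank property is known for real bounded holomorphic functions~\cite{MW}. We prove the versions required by finite memory. The lifting relies on the Lov\'asz local lemma.

Section~\ref{sec:pb} states the problem. Section~\ref{sec:design} contains the results and the design, and Section~\ref{sec:ex} gives two examples. The technical lemmas are proved in the appendices.

\section{Problem Formulation}\label{sec:pb}

For $i\in\{1,\dots,N\}$, $t\geq0$ and $x\in[0,1]$, consider
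\begin{equation}\label{eq:chain}
\begin{aligned}
&\partial_tu_i+\lambda_i\partial_xu_i=\sigma_i^+(x)v_i,\qquad
\partial_tv_i-\mu_i\partial_xv_i=\sigma_i^-(x)u_i,\\
&u_i(t,0)=q_{ii}v_i(t,0)+q_{i,i-1}u_{i-1}(t,1)+U_{(i,0)}(t),\\
&v_i(t,1)=\rho_{ii}u_i(t,1)+\rho_{i,i+1}v_{i+1}(t,0)+U_{(i,1)}(t),
\end{aligned}
\end{equation}
with $q_{1,0}=\rho_{N,N+1}=0$. The speeds $\lambda_i,\mu_i$ are positive constants, the functions $\sigma_i^\pm$ are real and continuous, and the boundary coefficients are real. The state $y=(u_1,v_1,\dots,u_N,v_N)$ has initial value $y_0\in L^2(0,1)^{2N}$. The system is \emph{null controllable} if there is $T>0$ such that every $y_0$ can be steered to $y(T)=0$ by inputs in $L^2(0,T)$.

\subsection{Input configurations and local control laws}

We call $(i,0)$ and $(i,1)$ \emph{ports}, and order them from left to right. A configuration is any set of $m\geq1$ ports. Their inputs are renamed $U_1,\dots,U_m$ in this order, and the other inputs are zero. The measurement $Y_j$ is $v_i(t,0)$ if the $j$-th actuator is at $(i,0)$, and $u_i(t,1)$ if it is at $(i,1)$.

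Set $p(s)=\max(0,-\Re s)$. We write $f\lesssim g$ if $f\leq Ce^{Tp(s)}g$ for some constants $C,T$. Let $\cR$ be the ring of entire functions such that $f(\bar s)=\overline{f(s)}$ and $|f|\lesssim1$. By the Paley--Wiener--Schwartz theorem, these are the transfer functions of the real causal convolution operators that are bounded on $L^2$ and have finite memory. We write $f(+\infty)=c$ if $f(s)\to c$ as $\Re s\to+\infty$, uniformly in $\Im s$. A finite family $f$ in $\cR$ is \emph{coprime} if $1\lesssim|f|$ on $\C$.

A \emph{local law} is a family of auto-regressive laws
\begin{equation}\label{eq:law}
U_j=f_j*Y_j+g_j*U_j+d_j,\qquad j=1,\dots,m,
\end{equation}
such that $a_j:=1-\hat g_j$ and $b_j:=\hat f_j$ belong to $\cR$, and $a_j(+\infty)=1$. Hats denote Laplace transforms, and signals are extended by zero to $t<0$. The compactly supported term $d\in L^2$ accounts for the initial content of the memories.

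The law \emph{stabilizes in finite time} if there is $T$ such that, for every $y_0$ and every $d$ supported in an interval $[0,T_0]$, the signals $y$, $Y$ and $U$ vanish for $t>T+T_0$. The closed loop is well posed by Lemma~\ref{lem:pde} below. Such a law therefore gives, for fixed $T_0$ and every $\omega>0$,
\[
\|y(t)\|_{L^2}\leq C_\omega e^{-\omega t}\big(\|y_0\|_{L^2}+\|d\|_{L^2}\big).
\]

\subsection{Structural Assumption}

\begin{assum}\label{as:coef}
The coefficients $q_{11}$, $\rho_{NN}$, and $q_{i+1,i}$, $\rho_{i,i+1}$ for $1\leq i<N$, are nonzero.
\end{assum}

This is weaker than~\cite[Assumption~2]{BAB}, since interior reflections may vanish. We do not assume that the system with $\sigma_i^\pm=0$ is stable.

\section{Design of a finite-time control law in every configuration}\label{sec:design}

\subsection{Reduction to a B\'ezout equation}

System~\eqref{eq:chain} is a particular case of the network
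\begin{equation}\label{eq:net}
\partial_ty+\Lambda\partial_xy=\Sigma(x)y,\qquad w=Kz+BU,\qquad Y=Hz,
\end{equation}
with $y(t,x)\in\R^n$ and $U(t),Y(t)\in\R^m$. Here $\Lambda$ is constant, diagonal and invertible, and $K,B,H$ are real matrices. The function $\Sigma$ is real and continuous, with $\Sigma_{il}=0$ whenever $\Lambda_{ii}=\Lambda_{ll}$. The incoming and outgoing traces are
\[
w=\Pi_+y(t,0)+\Pi_-y(t,1),\qquad z=\Pi_+y(t,1)+\Pi_-y(t,0),
\]
where $\Pi_\pm$ project on the components of positive and negative speed. Local laws are again defined by~\eqref{eq:law}.

Let $\Phi(x,s)$ solve $\Lambda\partial_x\Phi=(\Sigma-s)\Phi$ with $\Phi(0,s)=\mathrm{Id}$, and write $\Phi(s)=\Phi(1,s)$. Define
\[
L_0=\Pi_+-K\Pi_-,\quad L_1=\Pi_--K\Pi_+,\quad A=L_0+L_1\Phi(s),\quad Z=\Pi_-+\Pi_+\Phi(s).
\]
With $\tau=\sum_{\Lambda_{ii}<0}|\Lambda_{ii}|^{-1}$, the characteristic function under static gains $k\in\C^m$ is
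\begin{equation}\label{eq:Delta}
\Delta(s,k)=e^{-\tau s}\det\big(A-B\diag(k)HZ\big)=\sum_{I\subset\{1,\dots,m\}}\Delta_I(s)\prod_{j\in I}k_j.
\end{equation}
It is affine in each $k_j$, because $k_j$ enters through a matrix of rank at most one.

Let $\cE$ be the ring of real finite sums of exponentials $e^{-\theta s}$, $\theta\in\R$. Let $\cP$ be the space of Laplace transforms of real compactly supported $L^2$ functions. The elements of $\cP$ tend to zero at infinity in every vertical strip. The sum $\cE+\cP$ is direct and is a ring. The projection $f\mapsto f^0$ on $\cE$ is a ring homomorphism.

\begin{lem}\label{lem:pde}
The following holds for~\eqref{eq:net}.
\begin{enumerate}
\item[(a)] Each $\Delta_I$ belongs to $\cR$, with $\Delta_\emptyset(+\infty)=1$ and $\Delta_I(+\infty)=0$ for $I\neq\emptyset$. The entries of $\Phi(s)-e^{-s\Lambda^{-1}}$ belong to $\cP$, with kernels supported in $[\min_i\Lambda_{ii}^{-1},\max_i\Lambda_{ii}^{-1}]$.
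\item[(b)] Every local law gives a well-posed closed loop. It stabilizes in finite time if
\begin{equation}\label{eq:bezout}
\chi:=\sum_I\Delta_I\prod_{j\in I}b_j\prod_{j\notin I}a_j\equiv1.
\end{equation}
\item[(c)] If some local law stabilizes in finite time, then the family $(\Delta_I)$ is coprime.
\item[(d)] If the system is null controllable, then the vector of $n\times n$ minors of $[A(s),B]$ has norm at least $ce^{-T|\Re s|}$ on $\C$, for some $c,T>0$.
\end{enumerate}
\end{lem}

The proof is given in Appendix~\ref{app:pde}. By (a), the functions $\Delta_I^0$ are those of the system with $\Sigma=0$.

\subsection{General networks}

We solve~\eqref{eq:bezout} with two lemmas, proved in Appendix~\ref{app:elim}. Call $f\in\cR$ \emph{persistent} if no sequence of translates $f(\cdot+it_l)$, $t_l\in\R$, converges locally uniformly to zero.

\begin{lem}\label{lem:corona}
If $f\in\cR^r$ is coprime and $f_1(+\infty)=1$, then $\sum_jf_jg_j=1$ for some $g\in\cR^r$.
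\end{lem}

\begin{lem}[Closing one loop]\label{lem:elim}
Let $M\in\cR^{2\times r}$ have coprime entries, with $M_{11}(+\infty)=1$ and $M_{2l}(+\infty)=0$ for all $l$. Assume that some $2\times2$ minor of $M$ is persistent. Then, for every $L>0$, there is $X\in(1,0)^\top+e^{-Ls}\cR^2$ such that $X^\top M$ is coprime.
\end{lem}

Let $\mathcal G=HZA^{-1}B$ be the transfer matrix from $U$ to $Y$, and let $\mathcal G^0$ be the transfer matrix obtained when $\Sigma=0$.

\begin{assum}\label{as:conn}
The graph on $\{1,\dots,m\}$ that joins $i\neq j$ when $\mathcal G^0_{ij}\mathcal G^0_{ji}\not\equiv0$ is connected.
\end{assum}

\begin{thm}\label{thm:net}
Under Assumption~\ref{as:conn}, some local law stabilizes~\eqref{eq:net} in finite time if and only if the family $(\Delta_I)$ is coprime.
\end{thm}

\begin{proof}
Necessity is Lemma~\ref{lem:pde}(c). Assume that $(\Delta_I)$ is coprime. Since $\Delta(s,k)=\Delta_\emptyset\det(\mathrm{Id}-\diag(k)\mathcal G)$, we have
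\[
\Gamma_{ij}:=\Delta_{\{i\}}\Delta_{\{j\}}-\Delta_\emptyset\Delta_{\{i,j\}}=\Delta_\emptyset^2\,\mathcal G_{ij}\mathcal G_{ji}.
\]
If $i$ and $j$ are joined, then $\Gamma_{ij}^0\not\equiv0$, and $\Gamma_{ij}$ is persistent. Indeed, a limit of its translates is either a translate of $\Gamma_{ij}\not\equiv0$, or an exponential sum whose coefficients have the same moduli as those of $\Gamma_{ij}^0$.

Choose $T$ with $|\Gamma_{ij}|\leq Ce^{Tp}$ for all $i,j$, and fix $L>T$. We claim that, for joined $i,j$, every element of $\Gamma_{ij}+e^{-Ls}\cR$ is persistent. Otherwise, by Montel's theorem, some limit $\Gamma$ of translates of $\Gamma_{ij}$ satisfies $|\Gamma|\leq Ce^{-L\Re s}$ for $\Re s\geq0$. The entire function $e^{Ts}\Gamma$ is then bounded and tends to zero at $+\infty$. Hence $\Gamma=0$, a contradiction.

Renumber the inputs so that each $j\geq2$ is joined to some $i<j$. We construct coprime families $\Delta^j_I\in\Delta_I+e^{-Ls}\cR$, indexed by $I\subset\{1,\dots,j\}$, starting from $\Delta^m_I=\Delta_I$. Given the family of order $j\geq2$, let $M$ have rows $(\Delta_I^j)$ and $(\Delta^j_{I\cup\{j\}})$, where $I\subset\{1,\dots,j-1\}$. Its minor in the columns $\emptyset$ and $\{i\}$ belongs to $-\Gamma_{ij}+e^{-Ls}\cR$, so it is persistent. Lemma~\ref{lem:elim} provides $X=(a_j,b_j)^\top$, and
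\[
\Delta_I^{j-1}:=a_j\Delta_I^j+b_j\Delta^j_{I\cup\{j\}}
\]
has the required properties. Finally, Lemma~\ref{lem:corona} gives $a_1,b_1\in\cR$ with $a_1\Delta^1_\emptyset+b_1\Delta^1_{\{1\}}=1$. This identity is~\eqref{eq:bezout}, and it forces $a_1(+\infty)=1$. We conclude by Lemma~\ref{lem:pde}(b).
\end{proof}

\subsection{Chains}\label{sec:chains}

For the chain, $\Phi(s)=\diag(\Phi_1(s),\dots,\Phi_N(s))$, where the blocks are $2\times2$ and $\det\Phi_i=e^{s/\mu_i-s/\lambda_i}$. We describe the solutions $e^{st}y(x)$ with inputs $e^{st}U$ by shooting from the left. Under Assumption~\ref{as:coef}, the conditions at a junction read
\[
\begin{pmatrix}u_{i+1}(0)-U_{(i+1,0)}\\ v_{i+1}(0)\end{pmatrix}
=\frac1{\rho_{i,i+1}}
\begin{pmatrix}\rho_{i,i+1}q_{i+1,i}-\rho_{ii}q_{i+1,i+1}&q_{i+1,i+1}\\-\rho_{ii}&1\end{pmatrix}
\begin{pmatrix}u_i(1)\\ v_i(1)-U_{(i,1)}\end{pmatrix}.
\]
This junction matrix has determinant $q_{i+1,i}/\rho_{i,i+1}\neq0$. On the two sides of the $j$-th actuator, define the column vectors
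\[
\begin{array}{lll}
\omega_j^-=(v_i(0),\,u_i(0)-U_j),&\omega_j^+=(v_i(0),\,u_i(0))&\text{at a port }(i,0),\\
\omega_j^-=(u_i(1),\,-v_i(1)),&\omega_j^+=(u_i(1),\,U_j-v_i(1))&\text{at a port }(i,1).
\end{array}
\]
Let $e_1,e_2$ be the canonical basis of $\C^2$. Then $Y_j=e_1^\top\omega_j^\pm$, and the equations become
\begin{equation}\label{eq:shoot}
\omega_1^-=v_1(0)\,\ell,\qquad\omega_j^+=\omega_j^-+U_je_2,\qquad\omega_{j+1}^-=T_j\omega_j^+,\qquad r^\top\omega_m^+=0.
\end{equation}
Each $T_j$ is a product of blocks $\Phi_i$, junction matrices and signed permutations, so it is invertible. The vector $\ell$ is such a product applied to $(q_{11},1)^\top$, and $r^\top$ is $(-\rho_{NN},1)$ times such a product. Set
\[
F_0=e_1^\top\ell,\qquad F_j=e_1^\top T_je_2\quad(1\leq j<m),\qquad F_m=r^\top e_2.
\]
These functions correspond to the $m+1$ pieces obtained by cutting the chain at the actuators.

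The gains $U_j=k_jY_j$ only change reflection coefficients. For fixed $v_1(0)$, the first $2N-1$ boundary conditions form a block triangular system in the other entries of $y(0)$, with determinant $\pm\prod_i\rho_{i,i+1}$. Taking the Schur complement gives a constant $c_0\neq0$ such that
\begin{equation}\label{eq:prod}
\Delta(s,k)=c_0e^{-\tau s}\,r^\top E(k_m)T_{m-1}\cdots T_1E(k_1)\ell,\qquad E(\kappa)=\mathrm{Id}+\kappa e_2e_1^\top.
\end{equation}

\begin{lem}\label{lem:alg}
Under Assumption~\ref{as:coef}, and for arbitrary invertible complex matrices in place of the $\Phi_i(s)$, the following are equivalent:
\emph{(a)} $F_0=\dots=F_m=0$;
\emph{(b)} $\operatorname{rank}[A,B]<2N$;
\emph{(c)} $\Delta_I=0$ for all $I$.
\end{lem}

\begin{proof}
The solutions of all but the last equation in~\eqref{eq:shoot} are parametrized by $(v_1(0),U)\in\C^{m+1}$. Under (a), every $\omega_j^\pm$ is a multiple of $e_2$, and the last equation holds automatically. Thus $\ker[A,-B]$ has dimension $m+1$, which gives (b).

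A left null vector of $[A,B]$ annihilates the matrix in~\eqref{eq:Delta} for all $k$, so (b) implies (c).

Assume (c). If $F_0\neq0$, the vectors $E(k_1)\ell$ span $\C^2$. Then~\eqref{eq:prod} gives $r^\top T_{m-1}\cdots T_1=0$, which is impossible. Hence $F_0=0$, and $E(k_1)\ell$ is a fixed nonzero multiple of $e_2$. Repeating the argument with $T_1e_2$ in place of $\ell$ gives $F_1=0$, and so on up to $F_{m-1}=0$. The product~\eqref{eq:prod} is then a nonzero multiple of $F_m$, so $F_m=0$.
\end{proof}

\begin{assum}[Spectral Assumption]\label{as:spec}
There are $c,T>0$ such that $\sum_{j=0}^m|F_j(s)|\geq ce^{-T|\Re s|}$ for all $s\in\C$.
\end{assum}

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:coef}, for every $N\geq1$ and every configuration, the following are equivalent.
\begin{enumerate}
\item[(i)] The chain~\eqref{eq:chain} is null controllable.
\item[(ii)] Assumption~\ref{as:spec} holds.
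\item[(iii)] Some local law~\eqref{eq:law} stabilizes~\eqref{eq:chain} in finite time.
\end{enumerate}
\end{thm}

\begin{proof}
The closed-loop input with $d=0$ is a null control, so (iii) implies (i).

Consider the three families $(F_j)$, $(e^{\tau s}\Delta_I)$ and the maximal minors of $[A,B]$. They are polynomials in the entries of the $\Phi_i$. By Lemma~\ref{lem:alg}, they have the same zero set in $GL_2(\C)^N$. By Hilbert's Nullstellensatz, a power of any member of one family is a combination of the members of any other. The coefficients are polynomials in the entries of the $\Phi_i$ and in the $1/\det\Phi_i$. At $\Phi_i=\Phi_i(s)$, they are bounded by $Ce^{T|\Re s|}$. A lower bound of the form $ce^{-T|\Re s|}$ for one family therefore gives such a bound for the other two.

With Lemma~\ref{lem:pde}(d), this shows that (i) implies (ii). Since $\Delta_\emptyset(+\infty)=1$, it also shows that (ii) makes $(\Delta_I)$ coprime. By Theorem~\ref{thm:net}, it remains to check Assumption~\ref{as:conn}.

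Let $S=\diag(e^{-s/|\Lambda_{ii}|})$. For large $\Re s$, we have $\mathcal G^0=\sum_{l\geq0}H(SK)^lSB$. Thus $\mathcal G^0_{ji}$ is a sum over the rays from actuator $i$ to sensor $j$. Each ray contributes $e^{-s\theta}$, where $\theta$ is its travel time, multiplied by the boundary coefficients that it meets. For $i\neq j$, there is exactly one fastest ray of nonzero weight:
\begin{itemize}
\item if it starts away from the sensor, it turns at the first nonzero reflection coefficient;
\item it then travels straight to the port of the sensor;
\item if the sensor measures the opposite direction, it goes on to the first nonzero reflection coefficient and returns.
\end{itemize}
Assumption~\ref{as:coef} ensures that this ray exists. Its contribution dominates as $s\to+\infty$, so $\mathcal G^0_{ji}\not\equiv0$ for all $i\neq j$.
\end{proof}

\subsection{Three subsystems and two inputs}

Let $N=3$. The configurations $(\bar U_1,\bar U_3)$, $(\bar U_4,\bar U_3)$ and $(\bar U_4,\bar U_2)$ of~\cite[Theorem~5]{BAB} are, respectively,
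\[
\mathsf C_1=\{(1,1),(3,0)\},\qquad\mathsf C_2=\{(2,0),(3,0)\},\qquad\mathsf C_3=\{(2,0),(2,1)\}.
\]

\begin{thm}\label{thm:three}
Assume that all the boundary coefficients are nonzero. In each of $\mathsf C_1,\mathsf C_2,\mathsf C_3$, some local law stabilizes~\eqref{eq:chain} in finite time if and only if $F_0,F_1,F_2$ have no common zero in $\C$. In that case, one can take
\[
U_1(t)=\kappa Y_1(t)+\alpha\int_0^\theta Y_1(t-\nu)\,d\nu
\]
for suitable real $\kappa,\alpha$ and $\theta>0$, and each of the kernels $f_2,g_2$ can be taken as a finite sum of Dirac masses plus a compactly supported $L^2$ function.
\end{thm}

\begin{proof}
Necessity follows from Theorem~\ref{thm:main}. For sufficiency, take $\kappa=0$ in $\mathsf C_1,\mathsf C_2$ and $\kappa=-q_{22}$ in $\mathsf C_3$. Set $a_1=1$ and $b_1=\kappa+\alpha K_\theta$, where $K_\theta(s)=(1-e^{-\theta s})/s$. Write $T_1E(b_1)\ell=(G,\widetilde G)^\top$ and $r=(r_1,F_2)^\top$. By~\eqref{eq:prod}, $\chi=a_2A_0+b_2A_1$ with
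\[
A_0=c_0e^{-\tau s}(r_1G+F_2\widetilde G),\qquad A_1=c_0e^{-\tau s}F_2G.
\]
Both functions belong to $\cR$, with $A_0(+\infty)=1$ and $A_1(+\infty)=0$. Each of the pairs $(G,\widetilde G)$ and $(r_1,F_2)$ generates the ring $\cE+\cP$, since it is the image of a nonzero constant vector by a matrix invertible over this ring. Moreover,
\[
F_2A_0-r_1A_1=c_0e^{-\tau s}F_2^2\widetilde G,\qquad GA_0-\widetilde GA_1=c_0e^{-\tau s}G^2r_1.
\]
Together with the expressions of $F_2A_1$ and $GA_1$, these identities show that
\begin{equation}\label{eq:ideal}
F_2^2\text{ and }G^2\text{ belong to the ideal of }\cE+\cP\text{ generated by }A_0,A_1.
\end{equation}

\emph{The first input.} In $\mathsf C_1,\mathsf C_2$, we have $F_2=(-\rho_{33},1)\Phi_3e_1$. In $\mathsf C_3$, we have $F_2=-\rho_{23}^{-1}(-\rho_{33},1)\Phi_3(q_{33},1)^\top$. By Lemma~\ref{lem:pde}(a), $e^{s/\lambda_3}\Phi_3\to\diag(1,0)$ uniformly as $\Re s\to-\infty$. Hence $e^{s/\lambda_3}F_2$ has a nonzero limit there, and $F_2$ has at most countably many zeros.

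We now argue as in~\cite[Lemma~7]{BAB}. We have $G=e_1^\top T_1E(\kappa)\ell+\alpha K_\theta F_0F_1$. At a zero of $F_2$, the functions $e_1^\top T_1E(\kappa)\ell$ and $F_0F_1$ cannot both vanish. Otherwise $\Delta(s,\cdot)\equiv0$, contrary to Lemma~\ref{lem:alg}. Choose $\theta$ outside a countable set, so that $K_\theta$ is nonzero at these zeros. Then choose $\alpha$ outside a countable set, so that $G$ and $F_2$ have no common zero.

\emph{The second input.} In $\mathsf C_1,\mathsf C_2$, we have $F_2^0=-\rho_{33}e^{-s/\lambda_3}$. In $\mathsf C_3$, we have $G^0=q_{11}q_{21}e^{-s/\lambda_1-s/\lambda_2}$. So $|G|+|F_2|$ is bounded below on every vertical strip. With the behavior of $F_2$ at $-\infty$, property~\eqref{eq:ideal} and $A_0(+\infty)=1$, this shows that $(A_0,A_1)$ is coprime. Lemma~\ref{lem:corona} gives $a,b\in\cR$ with $aA_0+bA_1=1$.

It remains to regularize the kernels. Project~\eqref{eq:ideal} on $\cE$. Since $F_2^0$ or $G^0$ is a single exponential, the ideal of $\cE\cap\cR$ generated by $A_0^0,A_1^0$ contains some $e^{-\nu s}$. Only positive delays occur in $1-A_0^0$, so a power of $1-A_0^0$ is divisible by $e^{-\nu s}$ in this ring. Hence $a'A_0^0+b'A_1^0=1$ for some $a',b'\in\cE\cap\cR$. The error $h=1-a'A_0-b'A_1$ lies in $\cP\cap\cR$, and so do $ha$ and $hb$, by the Paley--Wiener theorem. The functions $a_2=a'+ha$ and $b_2=b'+hb$ have the announced form. They satisfy $\chi\equiv1$, and therefore $a_2(+\infty)=1$.
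\end{proof}

\begin{rem}
The three functions of~\cite[Assumption~4]{BAB} are defined differently from ours, but that assumption implies the condition of Theorem~\ref{thm:three}. For fixed $s$, they are, up to nonzero factors, the coefficients of a linear relation between three amplitudes that determine an exponential solution of~\eqref{eq:chain}. In the notation of~\cite{BAB}, these amplitudes are $(x,V_1,V_2)$ in $\mathsf C_1,\mathsf C_2$. In $\mathsf C_3$, they are $(x_1,\bar x_3,U_2)$, once $\tilde U_4$ is expressed through $\bar x_3$. If the relation is nontrivial, then $\dim\ker[A,-B]\leq2$. By Lemma~\ref{lem:alg}, our $F_0,F_1,F_2$ do not all vanish at $s$.
\end{rem}

\section{Two examples}\label{sec:ex}

\paragraph{Neither input suffices alone.} Take $\mathsf C_3$ with $\sigma_i^\pm=0$, all speeds equal to $1$, and
\[
q_{11}=q_{21}=q_{22}=q_{32}=\rho_{22}=\rho_{23}=\rho_{33}=1,\qquad\rho_{11}=2,\qquad q_{33}=3,\qquad\rho_{12}=-1.
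\]
If only the port $(2,0)$ is actuated, its two functions $F_0,F_1$ both equal $1-2e^{-2s}$, up to nonvanishing factors. If only $(2,1)$ is actuated, they both equal $1-3e^{-2s}$, up to such factors. Each actuator alone thus leaves infinitely many unstable uncontrollable modes, and the chain is not dissipative. With both actuators, $F_1=e^{-s}$ never vanishes. By Theorem~\ref{thm:three}, two controllers that do not communicate bring the state to zero in finite time.

\paragraph{Transmission is needed in both directions.} Take $N=2$, $\sigma_i^\pm=0$, $q_{11}=q_{21}=q_{22}=\rho_{22}=1$ and $\rho_{11}=\rho_{12}=0$, with one input at $(1,0)$. The chain is null controllable, because an open-loop input can impose $u_2(t,0)=0$ for $t>1/\lambda_1$. However, a nonzero initial state supported in the second subsystem gives $Y\equiv0$. Under any local law with $d=0$, it circulates forever. The conclusion of Theorem~\ref{thm:main} may therefore fail when a transmission coefficient vanishes.

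\section{Conclusion}

For a chain with nonzero transmission and end reflection coefficients, local finite-memory feedback achieves finite-time convergence exactly when the chain is null controllable. In the configurations of~\cite[Theorem~5]{BAB}, the spectral assumption made there is enough, without dissipativity.

We have not optimized the settling time, and we claim no robustness to delays in the loops. Outside Theorem~\ref{thm:three}, we do not know when the kernels can be chosen to be measures. It is also open whether the end reflection conditions in Assumption~\ref{as:coef} can be removed.

\appendix

\section{Proof of Lemma~\ref{lem:pde}}\label{app:pde}

In this appendix, $f\prec g$ means $f\leq Ce^{T|\Re s|}g$. Gr\"onwall's lemma gives $|\Phi(x,s)^{\pm1}|\prec1$ and $|\Phi(s)|\leq C\max_i|e^{-s/\Lambda_{ii}}|$.

\begin{proof}[Proof of (a)]
Let $\Psi(x)$ be $e^{-\tau sx}$ times the direct sum of the exterior powers of $\Phi(x,s)$, of orders $0$ to $n$. Its rows and columns are indexed by the sets $S\subset\{1,\dots,n\}$. It solves
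\[
\Psi'=(-s\Theta+R(x))\Psi,\qquad\Psi(0)=\mathrm{Id},
\]
where $R$ is bounded with zero diagonal, and $\Theta$ is diagonal with entries $\Theta_S=\tau+\sum_{i\in S}\Lambda_{ii}^{-1}$. These entries are nonnegative, and vanish only for $S=S_-:=\{i:\Lambda_{ii}<0\}$. Gr\"onwall's lemma gives $|\Psi|\lesssim1$. For $\Re s>0$, Duhamel's formula bounds each row $S\neq S_-$ by $e^{-\Theta_Sx\Re s}+C/\Re s$. The derivative of the row $S_-$ is a combination of the other rows, so this row differs from its initial value by $O(1/\Re s)$. Hence the $(S_-,S_-)$ entry of $\Psi(1)$ tends to $1$ at $+\infty$, and all other entries tend to $0$.

The matrix in~\eqref{eq:Delta} is $W-(K+B\diag(k)H)Z$, where $W=\Pi_++\Pi_-\Phi$. The rows of $W$ and $Z$ together are those of $\mathrm{Id}$ and $\Phi$. By the Cauchy--Binet formula, $\Delta(s,k)$ is a linear combination of the entries of $\Psi(1)$, with coefficients polynomial in $k$. The entry $(S_-,S_-)$ is $e^{-\tau s}\det W$ and has coefficient $1$. This proves the first assertion.

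For the second, set
\[
N(x,s)=\int_0^xe^{-s\Lambda^{-1}(x-x')}\Lambda^{-1}\Sigma(x')e^{-s\Lambda^{-1}x'}\,dx'.
\]
Since $\Sigma$ couples only distinct speeds, Plancherel's theorem bounds $N(x,\cdot)$ in $L^2(i\R)$, uniformly in $x$. On $i\R$, Duhamel's formula and Gr\"onwall's lemma give
\[
|\Phi(s)-e^{-s\Lambda^{-1}}|\leq|N(1,s)|+C\int_0^1|N(x,s)|\,dx.
\]
The Paley--Wiener theorem and the growth bound on $\Phi$ finish the proof.
\end{proof}

\begin{proof}[Proof of (b)]
For given $y_0\in L^2$ and $w\in L^2_{\rm loc}$, the PDE has a unique solution $y\in C([0,\infty);L^2)$, with $z\in L^2_{\rm loc}$. Differentiate $\sum_i|\Lambda_{ii}|^{-1}\int_0^1\phi_iy_i^2\,dx$, where $\phi_i$ is affine, equal to $1$ at the inflow end and to $\eps^{-2}$ at the outflow end. For $\gamma$ large enough, this gives
\[
\|e^{-\gamma t}z\|_{L^2}\leq\eps\|e^{-\gamma t}w\|_{L^2}+C_\eps\|y_0\|_{L^2}.
\]
The functions $1/a_j$ and $b_j$ are bounded on a right half-plane. For small $\eps$ and large $\gamma$, the closed-loop equation for $w$ is therefore a causal contraction in the weighted space. It has a unique solution, and
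\begin{equation}\label{eq:wp}
\sup_{t\geq0}e^{-\gamma t}\|y(t)\|_{L^2}+\|e^{-\gamma t}(w,z,U)\|_{L^2}\leq C\big(\|y_0\|_{L^2}+\|e^{-\gamma t}d\|_{L^2}\big).
\end{equation}
For $\Re s>\gamma$, we have $\hat y(s,x)=\Phi(x,s)\xi+J(x,s)$, where $\xi=\hat y(s,0)$ and
\[
J(x,s)=\Phi(x,s)\int_0^x\Phi(x',s)^{-1}\Lambda^{-1}y_0(x')\,dx'.
\]
The boundary conditions and the law read
\begin{equation}\label{eq:M}
\cM\begin{pmatrix}\xi\\\hat U\end{pmatrix}=\begin{pmatrix}-L_1J(1,s)\\\diag(b)H\Pi_+J(1,s)+\hat d\end{pmatrix},\qquad
\cM=\begin{pmatrix}A&-B\\-\diag(b)HZ&\diag(a)\end{pmatrix}.
\end{equation}
The Schur complement formula gives $\det\cM=e^{\tau s}\chi$. If $\chi\equiv1$, then $\cM^{-1}$ is entire and $|\cM^{-1}|\prec1$. For $d$ supported in $[0,T_0]$, the transforms $\hat y,\hat U,\hat Y$ thus extend to entire functions. They are bounded by $Ce^{(T+T_0)p}$ for $\Re s\leq\gamma+1$, where $T$ is independent of the data. By~\eqref{eq:wp}, they are bounded for $\Re s\geq\gamma+1$. By the Paley--Wiener--Schwartz theorem, $y,U,Y$ vanish for $t>T+T_0$.
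\end{proof}

\begin{proof}[Proof of (c)]
By linearity, we may use complex data. For $d$ supported in $[0,1]$, finite-time stability and~\eqref{eq:wp} show that $\xi$ and $\hat U$ are entire, with $|\xi|+|\hat U|\prec\|y_0\|+\|d\|$. Equation~\eqref{eq:M} then holds on $\C$.

Fix $s$ and a row vector $(\alpha,\beta)$. Set $\delta=|(\alpha,\beta)\cM(s)|$, and multiply~\eqref{eq:M} by $(\alpha,\beta)$. The choice $y_0=0$, $d(t)=\beta^*e^{st}\mathbf 1_{(0,1)}(t)$ gives $|\beta|\prec\delta$. It follows that $|\alpha A|\prec\delta$. The choice $d=0$, $y_0(x)=\Lambda\Phi(x,s)\Phi(s)^{-1}\eta$ gives $J(1,s)=\eta$ for any $\eta\in\C^n$. Hence $|\alpha L_1|\prec\delta$, and then $|\alpha L_0|\prec\delta$. Since $L_0\Pi_++L_1\Pi_-=\mathrm{Id}$, we get $|\alpha|\prec\delta$.

Thus $|\cM^{-1}|\prec1$, and $1\prec|\chi|\prec\sum_I|\Delta_I|$. As $\Delta_\emptyset(+\infty)=1$, the family $(\Delta_I)$ is coprime.
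\end{proof}

\begin{proof}[Proof of (d)]
By the closed graph theorem, the null control of minimal norm satisfies $\|U\|_{L^2}\leq C\|y_0\|$. Extend it by zero. Then $|\xi|+|\hat U|\prec\|y_0\|$, and the first row of~\eqref{eq:M} holds on $\C$. The argument of (c), without $\beta$, gives $|\alpha|\prec|\alpha[A,B]|$ for every row vector $\alpha$. This bounds the singular values of $[A,B]$ from below. Their product is the norm of the vector of maximal minors.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:corona} and~\ref{lem:elim}}\label{app:elim}

Call $\varphi$ \emph{symmetric} if $\varphi(\bar s)=\overline{\varphi(s)}$. The operator $\db$ preserves symmetry. By Cauchy's estimates, $\cR$ is stable under differentiation.

\begin{lem}\label{lem:dbar}
Let $\varphi$ be measurable and symmetric, with $|\varphi|\lesssim1$ and $\varphi=0$ on a right half-plane. For every $L\geq0$, the equation $\db v=\varphi$ has a symmetric solution with $|e^{Ls}v|\lesssim1$.
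\end{lem}

\begin{proof}
Suppose that $|\varphi|\leq Ce^{Tp}$, and that $\varphi=0$ for $\Re s>\gamma$, where $\gamma\geq0$. Take $L'\geq\max(L,T)$. The kernel $\mathcal K(s)=e^{-L's}(1-e^{-s})^2/(\pi s^3)$ differs from $1/(\pi s)$ by an entire function, so it is a fundamental solution of $\db$. For $\Re\zeta\leq\gamma$, we have $L'\Re\zeta+Tp(\zeta)\leq L'\gamma$ and $p(s-\zeta)\leq p(s)+\gamma$. Hence
\[
|\mathcal K(s-\zeta)\varphi(\zeta)|\leq\frac{Ce^{-L'\Re s+2p(s)}}{|s-\zeta|(1+|s-\zeta|)^2}.
\]
The right-hand side is integrable in $\zeta$, and $v=\mathcal K*\varphi$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corona}]
Choose $\gamma$ with $|f_1|\geq1/2$ for $\Re s\geq\gamma$. Let $\vartheta_1=1$. For $j>1$, let $\vartheta_j$ be a smooth function of $\Re s$ with values in $[0,1]$, equal to $1$ for $\Re s\leq\gamma$ and to $0$ for $\Re s\geq\gamma+1$. Set $\alpha_j=\vartheta_j\bar f_j/\sum_l\vartheta_l|f_l|^2$. Then $\sum_j\alpha_jf_j=1$ and $|\alpha_j|+|\db\alpha_j|\lesssim1$. Moreover, $\db\alpha_j=0$ for $\Re s>\gamma+1$. By Lemma~\ref{lem:dbar}, there are $v_{jl}=-v_{lj}$ with $|v_{jl}|\lesssim1$ and $\db v_{jl}=\alpha_l\db\alpha_j-\alpha_j\db\alpha_l$. The functions $g_j=\alpha_j-\sum_lv_{jl}f_l$ satisfy $\db g_j=0$ and $\sum_jf_jg_j=1$.
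\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Let $D=(D_i)$ be the family of $2\times2$ minors of $M$, so that $D(+\infty)=0$. Lemma~\ref{lem:corona} gives $V\in\cR^{r\times2}$ such that $P=MV$ has trace $1$. By the Cauchy--Binet formula, $|\det P|\leq Ce^{Tp}|D|$ for some $C,T$. Fix $\gamma\geq0$ with $|M_{11}|\geq1/2$ for $\Re s\geq\gamma$, and set
\[
\Omega=\{s\in\C:\ e^{Tp(s)}|D(s)|<\eta\}.
\]

\emph{Step 1: the components of $\Omega$.} They are simply connected, by the maximum principle for the subharmonic function $Tp+\log|D|$. For small $\eta$, we have $|\det P|<1/8$ on $\Omega$.

We claim that, for small $\eta$, no component meets both $\{\Re s\leq\gamma\}$ and $\{\Re s\geq\gamma+1\}$. Otherwise, there are paths starting at points $\gamma+it_l$ and reaching distance $1$ from them, along which $|D|<1/l$. Translate the persistent minor by $it_l$. By Montel's theorem, a subsequence converges to an entire function with a zero on every circle $|s-\gamma|=\varrho$, $0<\varrho<1$. This function is zero, a contradiction.

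Fix such an $\eta$. Call a component \emph{left} if it meets $\{\Re s\leq\gamma\}$, and \emph{right} otherwise.

\emph{Step 2: a solution on $\Omega$.} We construct a symmetric holomorphic map $g:\Omega\to\C^2$ with
\begin{equation}\label{eq:g}
|g|\lesssim1,\qquad1\lesssim|g^\top M|\qquad\text{on }\Omega.
\end{equation}
On the right components, take $g=e_1$.

On $\Omega$, the eigenvalues $\kappa_\pm=(1\pm\sqrt{1-4\det P})/2$ of $P$ are holomorphic, with $|\kappa_+|\geq1/2$ and $|\kappa_+-\kappa_-|\geq1/2$. The matrix $Q=(P-\kappa_-\mathrm{Id})/(\kappa_+-\kappa_-)$ is a projector of rank one, with $QP=\kappa_+Q$ and $|Q|\lesssim1$. The left components lie in $\{\Re s<\gamma+1\}$. For some $T'$, the matrix $e^{T's}Q$ is therefore bounded on all of them by a single constant.

We use the Beurling--Lax theorem~\cite{Lax}. It states that a nonzero closed shift-invariant subspace of the Hardy space $H^2(\mathbb D,\C^2)$ equals $\Xi H^2(\mathbb D,\C^k)$, where $\Xi$ is a bounded holomorphic $2\times k$ matrix with isometric boundary values. The matrix $\Xi$ is unique up to a constant unitary factor.

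Identify a left component $O$ with $\mathbb D$ by a Riemann map, and apply the theorem to $\{h:Qh=h\}$. This subspace contains the columns of $e^{T's}Q$. Since $Q$ has rank one, $k=1$, and $\Xi$ is a column $f$ with $|f|\leq1$. Thus $e^{T's}Q=f\tilde g^\top$ with $\tilde g\in H^2(\mathbb D,\C^2)$. On the circle, $|\tilde g|=|e^{T's}Q|$ almost everywhere, so $\tilde g$ is bounded independently of $O$.

Set $g=e^{-T's}\tilde g$. Then $|g|\lesssim1$ and $Q=fg^\top$. Taking the trace gives $g^\top f=1$, so $|g|\geq1$. The relation $QP=\kappa_+Q$ gives $g^\top P=\kappa_+g^\top$. Hence $|g^\top MV|\geq1/2$, and~\eqref{eq:g} follows.

For a pair of distinct conjugate components, define $g$ on one and reflect it to the other. If $O$ is its own conjugate, use a Riemann map that commutes with conjugation. By uniqueness, $\overline{f(\bar s)}=cf(s)$ with $|c|=1$. Multiplying $f$ by a square root of $c$ makes $f$, and hence $g$, symmetric.

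\emph{Step 3: extension to $\C$.} Let $\psi=\vartheta(e^{Tp}|D|/\eta)$, where $\vartheta$ is smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. The function $\psi$ is locally Lipschitz, with $|\db\psi|\lesssim1$. Wherever $\psi\neq1$, we have $1\lesssim|D|$. The function $\psi\,(g-e_1)$, extended by zero outside $\Omega$, vanishes for $\Re s\geq\gamma+1$. Lemma~\ref{lem:dbar} gives vectors $v_i$ with
\[
\db v_i=\overline{D_i}\,|D|^{-2}(g-e_1)\,\db\psi,\qquad|e^{Ls}v_i|\lesssim1.
\]
Then $X_0=e_1+\psi\,(g-e_1)-\sum_iD_iv_i$ is entire, and belongs to $e_1+e^{-Ls}\cR^2$. Where $\psi=1$, we have $|X_0-g|\lesssim|D|$. With~\eqref{eq:g}, this gives
\begin{equation}\label{eq:X0}
1\lesssim|X_0^\top M|+|D|\qquad\text{on }\C.
\end{equation}

\emph{Step 4: lifting.} By~\eqref{eq:X0}, the family $(X_0,D)$ is coprime. Lemma~\ref{lem:corona} gives an element $D_*$ of the ideal generated by the $D_i$ such that $(X_0,D_*)$ is coprime. Since $X_0(+\infty)=e_1$, the family $(X_0,e^{-Ls}D_*)$ is also coprime. By Lemma~\ref{lem:sr} below, there is $h\in\cR^2$ such that $X=X_0+e^{-Ls}D_*h$ is coprime.

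We have $|X-X_0|\lesssim|D|$, so~\eqref{eq:X0} also holds for $X$. If $M_i$ is the submatrix with determinant $D_i$, then $D_iX^\top=X^\top M_i\operatorname{adj}M_i$. As $X$ is coprime, this gives $|D|\lesssim|X^\top M|$. Therefore $1\lesssim|X^\top M|$.
\end{proof}

\section{A lemma about common zeros of entire functions}\label{app:sr}

\begin{lem}\label{lem:sr}
Let $X\in\cR^2$ and $D\in\cR$, with $(X,D)$ coprime, $X(+\infty)=e_1$ and $D(+\infty)=0$. Then $X+Dh$ is coprime for some $h\in\cR^2$.
\end{lem}

We use the Lov\'asz local lemma~\cite[Corollary~5.1.2]{AS}. Consider finitely many events of probability at most $\varpi$, each mutually independent of all the others except at most $k$. If $e\varpi(k+1)\leq1$, then with positive probability none of them occurs.

\begin{proof}
Let $\mathcal J=\{\pi,3\pi,5\pi,\dots\}$. For a bounded sequence $\xi=(\xi_j)_{j\in\mathcal J}$ in $\C^2$, let $\|\xi\|$ be the supremum of the moduli of its components, and define
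\[
h_\xi=\sum_{j\in\mathcal J}\big(\xi_j\phi_j+\bar\xi_j\phi_{-j}\big),\qquad\phi_j(s)=\Big(\frac{1+e^{-s}}{s-ij}\Big)^8.
\]
We have $|\phi_{\pm j}|\leq Ce^{8p}(1+|s\mp ij|)^{-8}$. Hence $h_\xi\in\cR^2$ and $|h_\xi|\leq Ce^{8p}\|\xi\|$. Choose $\gamma\geq0$ such that $|X+Dh_\xi|\geq1/2$ whenever $\Re s\geq\gamma$ and $\|\xi\|\leq1$.

For $R\geq1$, set $S_R=\{-R\leq\Re s\leq\gamma\}$ and $\eps=e^{-kR}$. The proof involves finitely many bounds of the form $Ce^{TR}$, with $C,T$ independent of $R$ and $k$. We fix $k$ so large that $\eps\leq1/4$ and all these bounds are at most $1/\eps$.

\emph{Step 1: one strip.} We claim that, if $\|\xi\|\leq1/2$, there is $\xi'$ with $\|\xi'\|\leq\eps$ and
\begin{equation}\label{eq:strip}
|X+Dh_{\xi+\xi'}|\geq\eps^{41}\qquad\text{on }S_R.
\end{equation}
Draw the components of the $\xi'_j$ independently and uniformly in the closed disc of radius $\eps$. Write $f=X+Dh_{\xi+\xi'}$. By symmetry, it suffices to treat the boxes
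\[
B_j=\{s\in S_R:|\Im s-j|\leq\pi\},\qquad j\in\mathcal J.
\]
Let $f_j$ be $f$ with $\xi'_l$ replaced by zero for $|l-j|>\eps^{-6}$. On $B_j$,
\begin{equation}\label{eq:tail}
|f_j'|\leq\eps^{-1},\qquad|f-f_j|\leq\eps^{-1}(\eps^{-6})^{-7}=\eps^{41}.
\end{equation}
Set $\delta=\eps^{40}$. Fix $s\in B_j$ with $\Im s>0$, and let $\nu=\min(1,\Im s)$. We estimate the probability that $|f_j(s)|\leq\delta$.

Suppose first that $|D(s)|\leq\eps^2$. Coprimeness gives $|X|+|D|\geq3\eps$ on $S_R$, while the perturbation $|f_j(s)-X(s)|$ is at most $\eps$. So $|f_j(s)|\geq\eps$, and the probability is zero.

Suppose now that $|D(s)|>\eps^2$, and condition on all the variables except $\xi_j'$. Each component of $f_j(s)$ depends on the corresponding component $\zeta$ of $\xi'_j$ through the real-linear map $\zeta\mapsto D(\phi_j\zeta+\phi_{-j}\bar\zeta)$. Its singular values are $|D|(|\phi_j|\pm|\phi_{-j}|)$. On $B_j$, for some $c>0$ independent of $j$ and $R$,
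\[
|\phi_j|\geq c,\qquad1-\frac{|\phi_{-j}|}{|\phi_j|}\geq1-\frac{|s-ij|^2}{|s+ij|^2}=\frac{4j\Im s}{|s+ij|^2}\geq\frac{c\nu}{R^2}.
\]
The singular values are thus at least $\eps^3$ and $\eps^3\nu$. The values of $\zeta$ that give a component of modulus at most $\delta$ lie in a rectangle with sides $2\delta\eps^{-3}$ and $2\delta\eps^{-3}/\nu$. With $t=\delta\eps^{-4}$, they have probability at most $\frac4\pi t\min(1,t/\nu)$. The two components are independent, so in both cases
\[
\mathbb P\big(|f_j(s)|\leq\delta\big)\leq2t^2\min(1,t/\nu)^2\leq2t^{5/2}\nu^{-1/2}.
\]

Let $\mathcal A_j$ be the event $\min_{B_j}|f_j|<\delta/2$. On this event, \eqref{eq:tail} shows that $|f_j|\leq\delta$ on a quarter disc of radius $\delta\eps/2$ contained in $B_j$. By Fubini's theorem and Markov's inequality,
\[
\mathbb P(\mathcal A_j)\leq C(\delta\eps)^{-2}t^{5/2}\int_{B_j}\nu^{-1/2}\leq C'R\,\delta^{1/2}\eps^{-12}\leq\eps^7.
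\]
The event $\mathcal A_j$ shares variables only with the $\mathcal A_l$ such that $|l-j|\leq2\eps^{-6}$. There are at most $\eps^{-6}$ such indices, including $j$. Since $e\eps^7\eps^{-6}\leq1$, the local lemma allows us to avoid any finite set of these events. Their complements are closed in a compact product of discs, so some $\xi'$ avoids them all. By~\eqref{eq:tail}, we then have $|f|\geq\delta/2-\eps^{41}\geq\eps^{41}$ on every $B_j$. This proves~\eqref{eq:strip}.

\emph{Step 2: iteration.} Set $R_l=43^l$ and $\eps_l=e^{-kR_l}$, so that $\eps_{l+1}=\eps_l^{43}$ and $\sum_l\eps_l\leq1/2$. Starting from $\xi=0$, apply Step~1 successively with $R=R_0,R_1,\dots$, and let $\xi$ be the sum of all the corrections. The corrections made after stage $l$ have total norm at most $2\eps_l^{43}$. On $S_{R_l}$, they change $X+Dh_\xi$ by at most $2\eps_l^{42}\leq\eps_l^{41}/2$. Hence $|X+Dh_\xi|\geq\eps_l^{41}/2$ on $S_{R_l}$, for every $l$.

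For $\Re s\leq\gamma$, take the least $l$ with $p(s)\leq R_l$. Then $R_l\leq43(1+p(s))$, and
\[
|X+Dh_\xi|(s)\geq\tfrac12e^{-41\cdot43\,k(1+p(s))}.
\]
For $\Re s\geq\gamma$, the lower bound is $1/2$. Thus $X+Dh_\xi$ is coprime.
\end{proof}

\end{document}
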